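# Learning Risk Scores under Unmeasured Confounding: Minimax Rates and the Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are recorded only for selected cases, a sensitivity model places the true risk function in a band. A deployed risk score must still be a single function. The natural remedy is to estimate the band at the optimal rate and report its midpoint. We show that this can be polynomially suboptimal.

We evaluate a learner by its expected squared error for the true risk, maximized over the fixed confounding functions allowed by the mean outcome sensitivity model. We subtract the error that would remain with infinite data. Suppose the band has half-width of order $\omega$, and its midpoint is a smooth, nondegenerate function of regressions that are $s$-Hölder in $d$ variables. The minimax excess error is then of order
$$n^{-2s/(2s+d)}+\omega^{d/(s+d)}n^{-s/(s+d)},$$
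uniformly in $\omega$. For fixed $\omega>0$ this is $n^{-s/(s+d)}$, whereas every rate-optimal estimator of the midpoint incurs $n^{-s/(2s+d)}$. The result follows from an upper bound for arbitrary feature spaces and covariate distributions, and an entropy lower bound for arbitrary classes.

For fixed $\omega>0$ and covariate densities bounded below, we also determine the cost of not knowing $s$, including logarithmic factors. One learner can be minimax at two smoothness levels if and only if the lower level is below $d/2$.

## 1 Introduction

A lender sees defaults only among the applicants it approved. A court sees missed appearances only among the defendants it released. If those decisions used unrecorded information, no amount of historical data reveals the risk of a new case.

Rambachan, Coston and Kennedy (2022), henceforth RCK, address this problem with the *mean outcome sensitivity model* (MOSM). They derive sharp bounds on the true risk function and give learners for these bounds, with guarantees in integrated mean square error.

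The purpose of a risk score, however, is to be close to the true risk. This paper asks how well that can be achieved, and whether estimating the bounds optimally achieves it. In smooth nonparametric models it does not. Confounding can line up with the bias of a learner, but it cannot line up with the noise in a sample that has not yet been drawn. Bias is therefore charged at first order and noise only at second order. This changes the minimax rate, the right amount of regularization, and the cost of choosing a model from data.

### 1.1 Setting and background

We observe $n$ independent copies $O_i=(X_i,D_i,Y_i)\sim P$. Here $X_i\in\mathcal X$ are features, $D_i\in\{0,1\}$ is the historical decision, and $Y_i=D_iY_i(1)$ for a binary potential outcome $Y_i(1)$. Write $\pi_1(x)=1-\pi_0(x)=P(D_i=1\mid X_i=x)$ and $\mu_1(x)=P(Y_i=1\mid D_i=1,X_i=x)$. The *target regression*, the probability that $Y_i(1)=1$ given $X_i=x$, is
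$$\mu^*_\delta(x)=\mu_1(x)+\pi_0(x)\delta(x),$$
where $\delta(x)$ is the unidentified difference in risk between unselected and selected cases.

The MOSM assumes that $\delta\in\Delta$, the set of all measurable functions between two user-specified bounds $\underline\delta\le\overline\delta$. We take $0\le\mu_1+\underline\delta\le\mu_1+\overline\delta\le1$, so every $\delta\in\Delta$ is compatible with $P$. The target can then be any function in the band $[m-w,m+w]$, where
$$m=\mu_1+\pi_0\frac{\overline\delta+\underline\delta}{2},\qquad w=\pi_0\frac{\overline\delta-\underline\delta}{2}.$$

Let $\|\cdot\|$ be the $L_2$ norm under the distribution of $X_i$. A user who knew $P$ would report $m$ and have worst-case error $\|w\|^2$. We define the *excess error* of a learner $\hat\mu$ as
$$\mathcal E(\hat\mu;P)=\sup_{\delta\in\Delta}\mathbb E\|\hat\mu-\mu^*_\delta\|^2-\|w\|^2,\tag{1}$$
where the expectation is over the training data. The loss $\|\hat\mu-\mu^*_\delta\|^2$ is the amount by which the mean square error of $\hat\mu$ for predicting $Y_i(1)$ exceeds that of the true risk. Without confounding, (1) is the usual integrated mean square error.

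### 1.2 Contributions

Our main results assume that $w$ is of order $\omega$ and that $m$ is a twice differentiable function of the observable regressions. This covers the three families of bounds proposed by RCK, away from the boundary of the parameter space. The Hölder and finite-list lower bounds also need a mild nondegeneracy condition.

Our first task is to find the minimax rate. In Section 3 we show that a least squares learner with $k$ features and approximation error $a$ has excess error $O(k/n+a^2+\omega a)$, for any covariate distribution. We then prove a lower bound for any class in terms of its local packing number $N(\varepsilon)$. The classical rate equation $\log N(\varepsilon)\asymp n\varepsilon^2$ becomes
$$\log N(\varepsilon)\asymp n\varepsilon(\varepsilon+\omega).\tag{2}$$
The two bounds match when linear approximation and entropy have matching polynomial orders, as in Hölder classes. For fixed $\omega>0$, no learner in such a class is rate optimal both for the midpoint and for the true risk. For Lipschitz regressions in one variable, plugging in optimal estimates gives $n^{-1/3}$, while the minimax rate is $n^{-1/2}$.

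Our second task is to choose the model from data. The optimal learner has a bias far smaller than its standard error, so the choice becomes a testing problem. In Section 4 we prove an oracle inequality for nested feature spaces under a leverage condition. We show that its price for selection is sharp in Hölder classes with covariate density bounded below. For fixed $\omega>0$ the rates are as follows.

| Learner | Worst-case excess error |
|---|---|
| Any rate-optimal estimator of the midpoint | $n^{-s/(2s+d)}$ |
| Minimax learner, $s$ known | $n^{-s/(s+d)}$ |
| One learner for all $s$ in a bounded range | $O\big(n^{-s/(s+d)}+(\sqrt{\log n}/n)^{2s/(4s+d)}\big)$ |

We also show that entropy alone does not determine the rate. Without confounding, choosing among $N$ candidate models costs $O(\log N/n)$. With fixed confounding and $N\le\sqrt n$, the worst-case cost is of order $N/n$.

### 1.3 Related work

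The closest work is RCK and its revision (Rambachan, Coston and Kennedy, 2024). Kallus, Mao and Zhou (2019), Yadlowsky et al. (2022) and Oprescu et al. (2023) estimate bounds on conditional effects in other sensitivity models. The estimation guarantees in these papers concern the bounds. Edmonds et al. (2026) fit risk scores by robust optimization over a sensitivity model.

For a scalar interval-identified parameter, Song (2014) shows that the midpoint of efficient estimators of the bounds is optimal for a local asymptotic minimax regret criterion. Theorem 3 shows that the analogous recipe for functions can fail under (1), even in rate.

The order of supremum and expectation in (1) is the standard one in statistical decision theory. In treatment choice it is used by Kido (2023) and by Montiel Olea, Qiu and Stoye (2023). Manski (2007) already found that unbiased estimation of the population rule can be optimal under this order. We are not aware of earlier minimax or adaptation results for (1) in nonparametric regression.

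Several of our tools are borrowed. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove lower bounds on the bias–variance trade-off. The latter treat integrated squared bias in the white noise model, while Theorem 2 treats $L_1$ bias in arbitrary classes. Its proof combines Fano's method (Yang and Barron, 1999) with the averaging of undersmoothed estimators used by Zhang, Duchi and Wainwright (2015).

Our learner uses the forecaster of Vovk (2001) and Azoury and Warmuth (2001), with a leave-one-out analysis in the style of Forster and Warmuth (2002). Yang, Kuchibhotla and Tchetgen Tchetgen (2023) use a related estimator for counterfactual regression. Our selection rule follows Lepski (1990). Its tests resemble those of Baraud, Huet and Laurent (2003), with the heteroskedasticity correction of Hartley, Rao and Kiefer (1969). The adaptation lower bound uses Ingster's mixtures (Ingster and Suslina, 2003) in a constrained risk argument in the spirit of Brown and Low (1996). Its logarithmic factor also appears in Efromovich and Low (1996) for quadratic functionals.

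## 2 Excess error under the mean outcome sensitivity model

Let $V_i=(D_i,Y_i)$, and let
$$\eta(x)=\mathbb E[V_i\mid X_i=x]=(\pi_1(x),\nu(x)),\qquad \nu=\pi_1\mu_1,$$
be the observable regressions.

**Notation:** We write $|\cdot|$ for the Euclidean norm. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_1$ refer to the distribution of $X_i$. For a linear space $\mathcal V$ of real functions, $\operatorname{dist}(f,\mathcal V)$ is the $L_2$ distance from $f$ to the functions with all coordinates in $\mathcal V$. Learners may be randomized. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the constants in the stated assumptions. They never depend on $n$, and they depend on $\omega$ only where $\omega$ is declared fixed.

### 2.1 Choice of bounding functions

Fix $B\ge2$ and a set $\mathcal H\subseteq\{(\pi,\nu):0\le\nu\le\pi\le1,\ \pi>0\}$. All distributions below satisfy $\eta(x)\in\mathcal H$ for every $x$.

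**Assumption 2.1** (Smooth bounds)**.** There are a known $\omega\in[0,1]$ and a known measurable $M:\mathcal X\times\mathbb R^2\to[0,1]$ such that, for all these distributions,
$$m(x)=M(x,\eta(x)),\qquad \omega/B\le w(x)\le\omega.$$
Each $M(x,\cdot)$ is twice continuously differentiable, with gradient and Hessian bounded in norm by $B$.

Our upper bounds do not use the lower bound on $w$. The next condition is needed only to construct hard instances.

**Assumption 2.2** (Nondegeneracy)**.** The set $\mathcal H$ contains the closed ball of radius $1/B$ around some $\eta^\circ=(\pi^\circ,\nu^\circ)$, and $\partial_\nu M(x,\eta^\circ)\ge1/B$ for all $x$.

**Example** (The bounds of RCK)**.** Let $\mathcal H$ be a compact subset of $\{0<\nu<\pi<1\}$ with nonempty interior, on which the chosen bounds keep $\mu_1+\delta$ in $[0,1]$.

a. Known bounds, such as stratified bounds, give $m=\nu/\pi_1+\pi_0(\overline\delta+\underline\delta)/2$. We take $\overline\delta-\underline\delta$ to be of the same order at all $x$.

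b. Outcome regression bounds set $\underline\delta=(\underline\Gamma-1)\mu_1$ and $\overline\delta=(\overline\Gamma-1)\mu_1$. They give $m=\nu+\pi_0\mu_1(\overline\Gamma+\underline\Gamma)/2$ and $\omega\asymp\overline\Gamma-\underline\Gamma$.

c. Within one level of an instrument, the instrumental variable bounds give $m=\nu+\pi_0/2$ and $w=\pi_0/2$.

In each case $m$ is smooth in $\eta$ and $\partial_\nu m\ge1$. A smooth cutoff extends it from $\mathcal H$ to $\mathbb R^2$, so both assumptions hold for large enough $B$. ▲

### 2.2 Bias enters at first order

For comparison with (1), define
$$\mathcal E^{\rm post}(\hat\mu;P)=\mathbb E\sup_{\delta\in\Delta}\|\hat\mu-\mu^*_\delta\|^2-\|w\|^2 .$$
This criterion lets the confounding function depend on the training sample.

**Lemma 2.1.** *For any learner with $\mathbb E\|\hat\mu\|^2<\infty$,*
$$\mathcal E(\hat\mu;P)=\mathbb E\|\hat\mu-m\|^2+2\big\langle w,|\mathbb E\hat\mu-m|\big\rangle,$$
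$$\mathcal E^{\rm post}(\hat\mu;P)=\mathbb E\|\hat\mu-m\|^2+2\big\langle w,\mathbb E|\hat\mu-m|\big\rangle.$$
*For any other learner both criteria are infinite.*

Under $\mathcal E^{\rm post}$, all estimation error is charged at first order. Under $\mathcal E$, only bias is. The true $\delta$ is a feature of the population, so $\|w\|^2+\mathcal E$ is the sharp upper bound on the expected error of the learned score.

## 3 Learning the target regression under the outcome sensitivity model

### 3.1 A bias-corrected learner

Our learner can start from any preliminary estimator $\tilde\eta$ that takes values in $[0,1]^2$ and is built on independent data. The choice $\tilde\eta=0$ is allowed.

> **Algorithm 1: Bias-corrected risk score.**
>
> **Input:** data $O_1,\dots,O_n$; a preliminary estimator $\tilde\eta$; a linear space $\mathcal V$ of measurable functions; a point $x$.
>
> 1. Form the pairs $(X_i,V_i-\tilde\eta(X_i))$ and append the artificial pair $(x,0)$.
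> 2. Fit each coordinate by least squares over $\mathcal V$. Let $\hat f(x)$ be the fitted value at $x$.
> 3. Set $\hat\eta(x)=\tilde\eta(x)+\hat f(x)$.
>
> **Output:** $\hat\mu(x)=M(x,\hat\eta(x))$.

The fitted value is unique even when the coefficients are not.

**Theorem 1.** *Suppose Assumption 2.1 holds and $\dim\mathcal V\le k$. Put $v=k/n+\mathbb E\operatorname{dist}(\eta-\tilde\eta,\mathcal V)^2$. For every covariate distribution, Algorithm 1 satisfies $\mathbb E\|\hat\mu-m\|^2\lesssim v$ and*
$$\mathcal E(\hat\mu;P)\lesssim v+\omega\operatorname{dist}(\eta-\mathbb E\tilde\eta,\mathcal V).$$

The only first-order term is the part of the preliminary bias that the features cannot represent. The preliminary noise and the nonlinearity of $M$ contribute at second order. No condition is placed on the Gram matrix of the features.

### 3.2 A lower bound for arbitrary classes

Call $P_1,\dots,P_N$ an *$(\varepsilon,A)$-packing* if:

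- they share one covariate distribution;
- their midpoints satisfy $\|m_j-m_l\|_1\ge\varepsilon$ for $j\ne l$;
- $\mathrm{KL}(P_j\,\|\,\bar P)\le A\varepsilon^2$ for some distribution $\bar P$ and all $j$.

**Theorem 2.** *Let $P_1,\dots,P_N$ be an $(\varepsilon,A)$-packing with $\log N\ge2(1+An\varepsilon^2)$. Every learner with finite second moment under these distributions satisfies, for some $j$,*
$$\|\mathbb E_j\hat\mu-m_j\|_1>\frac{\varepsilon}{16}\qquad\text{or}\qquad \mathbb E_j\|\hat\mu-\mathbb E_j\hat\mu\|^2\ge\frac{\log N}{1024\,An}.$$
*Consequently, under Assumption 2.1, every learner satisfies*
$$\max_j\mathcal E(\hat\mu;P_j)\ge\min\Big\{\frac{\varepsilon^2}{256}+\frac{\omega\varepsilon}{8B},\ \frac{\log N}{1024\,An}\Big\}.$$

Balancing the two terms gives (2). A learner with bias of order $\varepsilon$ must pay, in variance, for the entropy of the class at scale $\varepsilon$. This is so even when $n$ observations cannot resolve that scale.

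### 3.3 Minimax rates

For $\alpha>0$, call a class $\mathcal P$ *$\alpha$-regular* if the following hold for some $A\ge1$.

(a) For each integer $k\ge1$ there is a space $\mathcal V$ of dimension at most $k$ with $\operatorname{dist}(\eta,\mathcal V)\le Ak^{-\alpha}$ for all $P\in\mathcal P$.

(b) For each $0<\varepsilon\le1/A$, the class contains an $(\varepsilon,A)$-packing with $\log N\ge\varepsilon^{-1/\alpha}/A$.

Let $r_n=n^{-\alpha/(2\alpha+1)}$, the classical $L_2$ estimation rate for such a class.

**Theorem 3.** *Suppose Assumption 2.1 holds and $\mathcal P$ is $\alpha$-regular. The following hold uniformly over $n\ge1$ and $\omega\in[0,1]$.*

i. *The minimax excess error satisfies*
$$\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathcal E(\hat\mu;P)\asymp r_n^2+\omega^{1/(\alpha+1)}n^{-\alpha/(\alpha+1)}.$$
*Algorithm 1 attains this rate with $\tilde\eta=0$ and $k\asymp\max\{n^{1/(2\alpha+1)},(n\omega)^{1/(\alpha+1)}\}$.*

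ii. *Every learner with $\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-m\|^2\le Cr_n^2$ has*
$$\sup_{P\in\mathcal P}\mathcal E(\hat\mu;P)\asymp r_n^2+\omega r_n,$$
*with constants that also depend on $C$.*

iii. *If confounding may depend on the sample, then $\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathcal E^{\rm post}(\hat\mu;P)\asymp r_n^2+\omega r_n$.*

Part (ii) applies to the average of any two estimators of the bounds with integrated mean square error $O(r_n^2)$. This includes the DR-Learners of RCK whenever they attain that rate. For $\omega\ge r_n$, all such scores lose a factor of order $(\omega/r_n)^{\alpha/(\alpha+1)}$. Part (iii) identifies a criterion for which they are optimal.

The loss can be expressed in sample sizes. To bring the worst-case error within a factor $1+t$ of $\|w\|^2$, for small $t$, the optimal learner needs $n\asymp\omega^{-2-1/\alpha}t^{-1-1/\alpha}$. A learner covered by part (ii) needs of order $1/t$ times as many observations.

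Let $\mathcal P_s$ be the class of distributions with $\mathcal X=[0,1]^d$ for which both coordinates of $\eta$ are $s$-Hölder with constant $B$. That is, their derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. The covariate distribution is unrestricted. Let $\mathcal P_s^+$ be the subclass with covariate density at least $1/B$.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the classes $\mathcal P_s$ and $\mathcal P_s^+$ are $(s/d)$-regular. Their minimax excess error is therefore of order $n^{-2s/(2s+d)}+\omega^{d/(s+d)}n^{-s/(s+d)}$.*

The hard instances have uniform covariates and a constant propensity score. The lower bound therefore persists when these are known.

## 4 Model selection under the outcome sensitivity model

By Theorem 3(ii), a tuning method that achieves the optimal mean square error rate for $m$ is suboptimal when $\omega\gg r_n$. We instead test whether a model leaves enough bias to justify enlarging it.

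### 4.1 An oracle inequality

For simplicity, suppose we have two independent folds, each of size $n\ge3$.

**Assumption 4.1.** The spaces $\mathcal V_1\subset\dots\subset\mathcal V_J$ have dimensions $\log n\le k_1<\dots<k_J$, with $k_{j+1}\le Bk_j$. Every $f\in\mathcal V_J$ satisfies
$$\sup_xf(x)^2\le\frac{n}{16\log n}\|f\|^2<\infty.$$

Let $H_j$ be the $n\times n$ hat matrix of $\mathcal V_j$ on the first fold. For $j<l$, put $Q=H_l-H_j$ and $R=I-H_l$. Let $z\in\mathbb R^n$ solve
$$\sum_{i'}R_{ii'}^2z_{i'}=Q_{ii},\qquad i=1,\dots,n.$$
Lemma B.3 shows that there is a unique solution when all diagonal entries of $H_J$ are at most $1/4$. With $\mathbf D$ and $\mathbf Y$ the vectors of decisions and outcomes in the first fold, define
$$\Phi_{jl}=Q-R\operatorname{diag}(z)R,\qquad T_{jl}=\frac{\mathbf D^\top\Phi_{jl}\mathbf D+\mathbf Y^\top\Phi_{jl}\mathbf Y}{n}.$$
The matrix $\Phi_{jl}$ has zero diagonal, so the unknown noise variances do not bias $T_{jl}$.

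Finally, let
$$u_j=(k_j\log n)^{1/4}n^{-1/2},\qquad \tau_j=\max\{u_j,t_j\},$$
where $t_j>0$ solves $t_j(t_j+\omega)=k_j/n$. The test detects biases of order $u_j$, and biases of order $t_j$ are worth removing.

> **Algorithm 2: Selection by testing for bias.**
>
> **Input:** two folds; spaces $\mathcal V_1,\dots,\mathcal V_J$; the universal constant $C_0$ fixed in the proof of Theorem 4.
>
> 1. If some diagonal entry of $H_J$ exceeds $1/4$, set $\hat\jmath=1$.
> 2. Otherwise, let $\hat\jmath$ be the smallest $j$ such that $T_{jl}\le C_0\tau_l^2$ for all $l>j$.
>
> **Output:** Algorithm 1 on the second fold, with $\tilde\eta=0$ and $\mathcal V=\mathcal V_{\hat\jmath}$.

Let $a_j$ be the minimum of $\|\eta-f\|$ over functions $f$ whose coordinates lie in $\mathcal V_j$ and are bounded by $2$ in absolute value.

**Theorem 4.** *Under Assumptions 2.1 and 4.1, Algorithm 2 satisfies*
$$\mathcal E(\hat\mu;P)\lesssim\min_{1\le j\le J}\Big\{\frac{k_j}{n}+a_j^2+\omega a_j+\omega\frac{(k_j\log n)^{1/4}}{\sqrt n}\,1\{j>1\}\Big\}.$$

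The last term is the price of selection. It vanishes without confounding, and it is not charged to the smallest model.

### 4.2 The cost of unknown smoothness

We now show that this price cannot be reduced in general. Let $P_0$ have uniform covariates on $[0,1]^d$ and $\eta\equiv\eta^\circ$. It belongs to every $\mathcal P_s^+$. For $\gamma\in(0,1)$, define
$$\Psi_n(s,\gamma)=n^{-s/(s+d)}+\min\Big\{n^{-(1-\gamma)s/d},\ \Big(\frac{\sqrt{\log n}}{n}\Big)^{2s/(4s+d)}\Big\}.$$

**Theorem 5.** *Suppose Assumptions 2.1 and 2.2 hold with $\omega>0$ fixed, and fix $\gamma\in(0,1)$. The bounds below hold for each stated $s$ once $n$ is large enough.*

i. *For any $\bar s<\infty$ there is a single learner with $\mathcal E(\hat\mu;P_0)\lesssim n^{-\gamma}$ and*
$$\sup_{P\in\mathcal P_s^+}\mathcal E(\hat\mu;P)\lesssim n^{-\gamma}+\Psi_n(s,\gamma)\qquad\text{for every }0<s\le\bar s.$$

ii. *Every sequence of learners with $\mathcal E(\hat\mu;P_0)=O(n^{-\gamma})$ has*
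$$\sup_{P\in\mathcal P_s^+}\mathcal E(\hat\mu;P)\gtrsim\Psi_n(s,\gamma)\qquad\text{for every }s>0.$$

A learner that attains $n^{-\gamma}$ on any one Hölder class is subject to part (ii) on all of them. Part (i) matches this constraint wherever it exceeds $n^{-\gamma}$. The choice $\gamma=1/2$ gives the last row of the table in Section 1.2, which is polynomially faster than the plug-in rate for every $s\le\bar s$.

**Corollary 1.** *Under the assumptions of Theorem 5, let $0<s<s'$. Some learner attains the minimax rate on both $\mathcal P_s^+$ and $\mathcal P_{s'}^+$ if and only if $s<d/2$.*

When $s<d/2$, any bias large enough to matter can be detected. When $s\ge d/2$, a bias can matter and still escape every sufficiently reliable test.

### 4.3 Extension: choosing from a finite list

Suppose $\eta$ is known to belong to a given list of at most $N$ functions from $[0,1]^d$ to $\mathcal H$. Let $\mathcal S_n(N)$ be the supremum, over lists, of the minimax excess error. When $\omega=0$, least squares selection gives $\mathcal S_n(N)\lesssim\log N/n$.

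**Proposition 4.1.** *Suppose Assumptions 2.1 and 2.2 hold with $\omega>0$ fixed, and fix $\beta>1/2$. For large $n$,*
$$\mathcal S_n(N)\asymp\begin{cases}N/n,&3\le N\le\sqrt n,\\[2pt] \sqrt{\log N/n},&n^\beta\le N\le e^n.\end{cases}$$

These are the rates of convex aggregation (Tsybakov, 2003), although one candidate is known to be exactly right. For the hardest short lists, nothing improves in rate on regressing on the whole list. In particular, the entropy bound of Theorem 2 is not attainable in every class.

## 5 Connections to existing sensitivity analysis models

### 5.1 Rosenbaum's model

In our setting, Rosenbaum's (2002) model restricts the odds ratio between $\mu_1+\delta$ and $\mu_1$ to $[\Gamma^{-1},\Gamma]$. The endpoints of the band are
$$\nu+\pi_0\frac{G\mu_1}{1-\mu_1+G\mu_1},\qquad G\in\{\Gamma^{-1},\Gamma\}.$$
They are smooth in $\eta$, with derivative at least one in $\nu$. For fixed $\Gamma>1$, our results therefore apply on the compact sets $\mathcal H$ of Section 2.1.

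### 5.2 The marginal sensitivity model

Tan's (2006) model with parameter $\Lambda$ gives the sharp restriction
$$\max\{\mu_1/\Lambda,\ 1-\Lambda(1-\mu_1)\}\le\mu_1+\delta\le\min\{\Lambda\mu_1,\ 1-(1-\mu_1)/\Lambda\}.$$
When $\mu_1\le1/(1+\Lambda)$, as with rare outcomes, these are outcome regression bounds and our results apply. In general the bounds have kinks. A polynomial improvement survives under a margin condition.

**Proposition 5.1.** *In Assumption 2.1, replace the smoothness of $M$ by the following condition. Each $M(x,\cdot)$ is $B$-Lipschitz. It is twice continuously differentiable, with Hessian bounded by $B$, within distance $\varrho(x)$ of $\eta(x)$, where $P(\varrho(X_i)\le t)\le Bt$ for all $t>0$. If the class satisfies condition (a) of Section 3.3, then Algorithm 1 with $\tilde\eta=0$ and $k=\lceil n^{2/(3\alpha+2)}\rceil$ has*
$$\mathcal E(\hat\mu;P)\lesssim n^{-2\alpha/(3\alpha+2)}.$$

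This is faster than $r_n$ for every $\alpha>0$. We do not claim that it is optimal.

## 6 Conclusion

Under unmeasured confounding, estimating the identified set and learning a good risk score have different optimal solutions. For smooth sensitivity bounds and regular classes, we found the minimax excess error at every level of confounding. Once the band is much wider than the usual estimation error, the optimal learner uses many more features than estimation of the band would call for. For Hölder classes and fixed confounding, we also found the exact order of the cost of choosing that number from data.

Our guarantees are expectations over training samples, for each fixed confounding function. The lower bounds use the fact that the MOSM restricts $\delta$ only pointwise. Sharp rates for bounds with kinks, and a complexity measure that determines the rate for every class, are not settled here.

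# Appendix

Appendix A proves the results of the main text. Appendix B contains the auxiliary lemmas that those proofs use.

## A Omitted Proofs

### A.1 Section 2: excess error

#### A.1.1 Proof of Lemma 2.1

As $\delta$ ranges over $\Delta$, the function $\zeta=\mu^*_\delta-m$ ranges over all measurable functions with $|\zeta|\le w$. The law of the data does not change. With $b=\mathbb E\hat\mu-m$,
$$\mathbb E\|\hat\mu-\mu^*_\delta\|^2=\mathbb E\|\hat\mu-m\|^2+\int(\zeta^2-2b\zeta)\,dP.$$
The integrand is at most $w^2+2w|b|$. Equality holds for $\zeta=-w$ on $\{b\ge0\}$ and $\zeta=w$ elsewhere. This proves the first formula.

For the second, apply the first to each realization of $\hat\mu$ and take expectations. The last claim holds because the targets are bounded. □

### A.2 Section 3: learning the target regression

#### A.2.1 Proof of Theorem 1

First consider one coordinate of $\eta$. Let $X_{n+1}$ be an independent test point. Let $H$ be the orthogonal projector in $\mathbb R^{n+1}$ onto $\{(f(X_i))_{i\le n+1}:f\in\mathcal V\}$, and put $h=H_{n+1,n+1}\in[0,1]$. We identify a function with its vector of values at the $n+1$ points.

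The points are exchangeable. Hence, for any fixed bounded function $\xi$,
$$\mathbb Eh=\frac{\mathbb E\operatorname{tr}H}{n+1}\le\frac kn,\qquad \mathbb E\big[((I-H)\xi)_{n+1}^2\big]=\frac{\mathbb E|(I-H)\xi|^2}{n+1}\le\operatorname{dist}(\xi,\mathcal V)^2.\tag{3}$$
The last step uses $|(I-H)\xi|\le|\xi-f|$ for every $f\in\mathcal V$.

Now take $\xi=\eta-\tilde\eta$, which has values in $[-1,1]$, and let $\epsilon_i=V_i-\eta(X_i)$. By construction,
$$(\hat\eta-\eta)(X_{n+1})=-((I-H)\xi)_{n+1}-h\,\xi(X_{n+1})+\sum_{i\le n}H_{n+1,i}\,\epsilon_i.\tag{4}$$
Given $\tilde\eta$ and all covariates, the last term has mean zero and variance at most $\sum_iH_{n+1,i}^2/4\le h/4$. Applying (3) conditionally on $\tilde\eta$ gives
$$\mathbb E\|\hat\eta-\eta\|^2\le2\,\mathbb E\operatorname{dist}(\eta-\tilde\eta,\mathcal V)^2+3k/n.\tag{5}$$

Given the covariates alone, the mean of (4) consists of its first two terms with $\xi$ replaced by $\eta-\mathbb E\tilde\eta$. Jensen's inequality and (3) give
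$$\|\mathbb E\hat\eta-\eta\|_1\le\operatorname{dist}(\eta-\mathbb E\tilde\eta,\mathcal V)+k/n.\tag{6}$$
Up to constants, (5) and (6) also hold for the vector $\hat\eta$.

By Assumption 2.1 and Taylor's theorem, at every $x$,
$$|\hat\mu-m|\le B|\hat\eta-\eta|,\qquad |\mathbb E\hat\mu-m|\le B|\mathbb E\hat\eta-\eta|+\tfrac B2\,\mathbb E|\hat\eta-\eta|^2.$$
Integrate, and apply Lemma 2.1 with $w\le\omega\le1$. □

#### A.2.2 Proof of Theorem 2

Suppose the $L_1$ bias is at most $\varepsilon/16$ under every $P_j$. Let
$$v=\max_j\mathbb E_j\|\hat\mu-\mathbb E_j\hat\mu\|^2,\qquad q=\lfloor256v/\varepsilon^2\rfloor+1.$$
Run the learner on $q$ independent samples of size $n$, and let $\bar\mu$ be the average of the outputs. For every $j$,
$$\mathbb E_j\|\bar\mu-m_j\|_1\le\varepsilon/16+\sqrt{v/q}\le\varepsilon/8.$$
By Markov's inequality, $\|\bar\mu-m_j\|_1<\varepsilon/2$ with probability at least $3/4$. On that event, the midpoint nearest to $\bar\mu$ is $m_j$.

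Let $j$ be uniformly distributed. Its mutual information with the $qn$ observations is at most $qnA\varepsilon^2$. Fano's inequality gives
$$\tfrac34\log N\le\log2+qnA\varepsilon^2\le1+An\varepsilon^2+256Anv.\tag{7}$$
Since $1+An\varepsilon^2\le\frac12\log N$, we obtain $v\ge\log N/(1024An)$.

For the second claim, write $b=\mathbb E\hat\mu-m$. Lemma 2.1 implies
$$\mathcal E(\hat\mu;P)\ge\mathbb E\|\hat\mu-\mathbb E\hat\mu\|^2+\|b\|_1^2+(2\omega/B)\|b\|_1.\tag{8}$$
Combining (8) with the first claim completes the proof. □

#### A.2.3 Proof of Theorem 3

We first derive a bias–variance trade-off. Let $K\ge n^{1/(2\alpha+1)}$ be real, and let $\varepsilon=cK^{-\alpha}$ with $c\le1/A$. Then $n\varepsilon^2\le K$, and condition (b) supplies a packing with $\log N\ge c^{-1/\alpha}K/A$.

Fix $c=c(A,\alpha)$ so small that this exceeds $1024AK$. It then also exceeds $2(1+An\varepsilon^2)$. Theorem 2 yields
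$$\sup_{P\in\mathcal P}\mathbb E\|\hat\mu-\mathbb E\hat\mu\|^2\le\frac Kn\quad\Longrightarrow\quad\sup_{P\in\mathcal P}\|\mathbb E\hat\mu-m\|_1>\frac{cK^{-\alpha}}{16}.\tag{9}$$

*Part (i).* Take $K=\max\{n^{1/(2\alpha+1)},(n\omega)^{1/(\alpha+1)}\}$. Then
$$\max\{K^{-2\alpha},\omega K^{-\alpha}\}=K/n,$$
and $K/n$ has the claimed order. Theorem 1 with $k=\lceil K\rceil$ gives the upper bound. For the lower bound, either the integrated variance exceeds $K/n$ for some $P$, or (9) applies. In both cases (8) gives $\sup_P\mathcal E\gtrsim K/n$.

*Part (ii).* The upper bound follows from Lemma 2.1 and the Cauchy–Schwarz inequality. For the lower bound, apply (9) with $K=\max\{C,1\}\,nr_n^2$, and then (8).

*Part (iii).* Theorem 1 with $k=\lceil nr_n^2\rceil$ gives mean square error $O(r_n^2)$. Lemma 2.1 then gives the upper bound.

For the lower bound, use the packing above with $K=nr_n^2$, so that $\varepsilon=cr_n$. Suppose $\mathbb E_j\|\hat\mu-m_j\|_1\le\varepsilon/8$ for all $j$. Then the first inequality of (7) holds with $q=1$, which contradicts $\log N\ge2(1+An\varepsilon^2)$. So the expected $L_1$ error exceeds $cr_n/8$ for some $j$, and Lemma 2.1 completes the proof. □

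#### A.2.4 Proof of Proposition 3.1

On a regular partition into $K$ cubes, piecewise Taylor polynomials of degree $\lceil s\rceil-1$ approximate $\eta$ uniformly within $O(K^{-s/d})$. They lie in a space of dimension $O(K)$. This proves (a) for large $k$, and the zero space handles bounded $k$.

For (b), use the functions $f_\sigma$ of Lemma B.1. For $K\ge8$, there are at least $2^{K/8}$ sign vectors at pairwise Hamming distance at least $K/8$ (Tsybakov, 2009, Lemma 2.9). By Lemma B.1, the corresponding midpoints are separated in $L_1$ by at least $\lambda\int\psi/(8B)$, and $\mathrm{KL}(P_{f_\sigma}\|P_0)\le2B\lambda^2$.

Given a small $\varepsilon$, set $\lambda=8B\varepsilon/\int\psi$. Let $K$ be the largest $d$-th power of an integer with $\lambda\le c_sK^{-s/d}$. Then $K\gtrsim\varepsilon^{-d/s}$ and the packing lies in $\mathcal P_s^+$. This proves (b) for large enough $A$. □

### A.3 Section 4: model selection

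#### A.3.1 Proof of Theorem 4

Write $\|\cdot\|_n$ for the empirical $L_2$ norm on the first fold. Let $e_j$ be the distance from $\eta$ to $\mathcal V_j$ in this norm. Put $g(t)=t(t+\omega)$.

Let $j^*$ be the smallest $j$ with $a_j\le\tau_j$, or $J$ if there is none. Let $f^*$ attain $a_{j^*}$, and put $\rho=\max\{a_{j^*},\tau_{j^*}\}$.

*Step 1: a good event.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider $n$ independent positive semidefinite $k\times k$ matrices, each with mean $I$ and norm at most $L$. Their sum has smallest eigenvalue below $n/2$ with probability at most $ke^{-n/(8L)}$.

Let $\phi$ be an orthonormal basis of $\mathcal V_J$. Assumption 4.1 gives $|\phi(x)|^2\le n/(16\log n)$, and so $J\le k_J\le n$. Apply the inequality to the matrices $\phi(X_i)\phi(X_i)^\top$. With probability at least $1-1/n$,
$$\|f\|^2\le2\|f\|_n^2\qquad\text{for all }f\in\mathcal V_J.\tag{10}$$
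On this event,
$$(H_J)_{ii}=\sup_{f\in\mathcal V_J\setminus\{0\}}\frac{f(X_i)^2}{n\|f\|_n^2}\le\frac{1}{8\log n}\le\frac14.$$

Lemma B.3 and a union bound now apply. Outside a further event of probability $O(1/n)$,
$$\tfrac23e_j^2-\tfrac53e_l^2-C_1u_l^2\le T_{jl}\le\tfrac43e_j^2+C_1u_l^2\qquad\text{for all }j<l.\tag{11}$$

Finally, $|\eta-f^*|^2\le18$ and $\log n/n\le u_{j^*}^2$. By Bernstein's inequality, with probability at least $1-1/n$,
$$e_{j^*}^2\le\|\eta-f^*\|_n^2\le2a_{j^*}^2+C_2u_{j^*}^2.\tag{12}$$
The constants $C_1$ and $C_2$ are universal. Set $C_0=\frac43(2+C_2)+C_1$.

*Step 2: the selected model.* Suppose (10)–(12) hold. If $j^*<J$, then $a_{j^*}\le\tau_{j^*}$. Since $\tau_l$ increases with $l$, we get $T_{j^*l}\le C_0\tau_l^2$ for all $l>j^*$. Hence $\hat\jmath\le j^*$, which is also true when $j^*=J$.

If $\hat\jmath<j^*$, then $T_{\hat\jmath j^*}\le C_0\tau_{j^*}^2$, so (11) and (12) give $e_{\hat\jmath}\lesssim\rho$. If $\hat\jmath=j^*$, the same bound follows from (12).

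Let $f$ be the empirical projection of $\eta$ on $\mathcal V_{\hat\jmath}$. By (10),
$$\operatorname{dist}(\eta,\mathcal V_{\hat\jmath})\le a_{j^*}+\|f^*-f\|\le a_{j^*}+\sqrt2\big(\|\eta-f^*\|_n+e_{\hat\jmath}\big)\lesssim\rho.$$

*Step 3: the excess error.* A supremum of expectations is at most the expectation of the supremum. So $\mathcal E(\hat\mu;P)$ is at most the mean of the excess error computed conditionally on the first fold. The latter is always at most one. On the good event it is bounded by Theorem 1. Since $k_{j^*}/n\le g(\rho)$,
$$\mathcal E(\hat\mu;P)\lesssim k_{j^*}/n+g(\rho)+1/n\lesssim g(\rho).$$

*Step 4: comparison with each $j$.* There are three cases.

- Suppose $j<j^*$. Then $a_j\ge a_{j^*-1}>\tau_{j^*-1}\ge\tau_{j^*}/B$, where the last step uses $k_{j^*}\le Bk_{j^*-1}$ and $g(Bt)\ge Bg(t)$. Also $a_j\ge a_{j^*}$. Hence $g(\rho)\lesssim g(a_j)$.
- Suppose $j\ge j^*$ and $j>1$. Then $\rho\le\max\{a_j,\tau_j\}$, because $a_{j^*}>\tau_{j^*}$ forces $j=j^*=J$. Since $u_j^2\le k_j/n$, we have $g(\tau_j)\le k_j/n+\omega u_j$.
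- Suppose $j=j^*=1$. Then $\hat\jmath=1$ on the good event. Step 3, with $\operatorname{dist}(\eta,\mathcal V_1)\le a_1$, gives $\mathcal E\lesssim k_1/n+g(a_1)$.

In each case $\mathcal E$ is bounded by a constant times the $j$-th term of the minimum. □

#### A.3.2 Proof of Theorem 5

*Part (i).* Split the sample in half, which affects only constants. Let the $\mathcal V_j$ be the piecewise polynomials of degree at most $\lceil\bar s\rceil-1$ on successive dyadic partitions, with $k_1\asymp n^{1-\gamma}$ and $k_J\asymp n/\log^2n$.

Equivalence of norms on polynomials and the density bound give $\sup_xf(x)^2\lesssim k_J\|f\|^2$ on $\mathcal V_J$. So Assumption 4.1 holds for large $n$, with growth constant $2^d$. Taylor approximation gives $a_j\lesssim k_j^{-s/d}$, with approximants bounded by $2$ for large $n$. At $P_0$ we have $a_1=0$.

Taking $j=1$ in Theorem 4 gives the bound $O(n^{-\gamma})$ at $P_0$. On $\mathcal P_s^+$ it gives $O(n^{-\gamma}+n^{-(1-\gamma)s/d})$.

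Next let
$$K^*=\min\big\{n^{d/(s+d)},\ (n^2/\log n)^{d/(4s+d)}\big\}.$$
Both $K^*/n$ and $(K^*\log n)^{1/4}/\sqrt n$ are at most $(K^*)^{-s/d}$, and $K^*=o(k_J)$. If $K^*\le k_2$, take $j=1$. Otherwise take $j>1$ with $k_j\asymp K^*$. Either way, Theorem 4 gives $O(n^{-\gamma}+(K^*)^{-s/d})$. The smaller of the two bounds on $\mathcal P_s^+$ is $O(n^{-\gamma}+\Psi_n(s,\gamma))$.

*Part (ii).* The term $n^{-s/(s+d)}$ follows from Proposition 3.1. For the other term, apply Lemma B.2 with $v=Cn^{-\gamma}$ to the functions $f_\sigma$ of Lemma B.1, with independent uniform signs.

Here $\kappa=\int\psi^2\le1$ and $\langle f,f'\rangle=\kappa\lambda^2S/K$, where $S$ is a sum of $K$ independent signs. Put $\theta=nI_0\kappa\lambda^2/K$. Differentiating the identity $\mathbb E\cosh(\theta S)=\cosh^K\theta$ gives
$$\Xi=\frac{\kappa\lambda^2}{K}\,\mathbb E[S\sinh(\theta S)]=\kappa\lambda^2\tanh\theta\,\cosh^K\theta\le\kappa\lambda^2\theta\,e^{K\theta^2/2}.$$
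It follows that $\sqrt{v\Xi}/\lambda\le\kappa\lambda/(4B)$ whenever
$$K\ge16B^2I_0\,nv\,\exp\Big(\frac{I_0^2n^2\lambda^4}{2K}\Big).\tag{13}$$
If also $\lambda\le c_sK^{-s/d}$, Lemma B.2 gives $\sup_{\mathcal P_s^+}\mathcal E\gtrsim\lambda$. We choose $K$ and $\lambda$ in two cases. In both, $K$ is rounded up to a $d$-th power.

First suppose $1-\gamma\ge2d/(4s+d)$. Take $K=C'n^{1-\gamma}$ with $C'\ge1$, and $\lambda=c_sK^{-s/d}$. Then $n^2\lambda^4/K\le1$, so (13) holds for a large constant $C'$. This gives $\lambda\asymp n^{-(1-\gamma)s/d}$.

Otherwise, $\chi=2d/(4s+d)-(1-\gamma)$ is positive. Take $K=(n^2/\log n)^{d/(4s+d)}$ and $\lambda=cK^{-s/d}$, where $c\le c_s$ and $I_0^2c^4\le\chi$. Then $n^2\lambda^4/K\le c^4\log n$. The right side of (13) is therefore $O(n^{1-\gamma+\chi/2})=o(K)$. This gives $\lambda\asymp(\sqrt{\log n}/n)^{2s/(4s+d)}$.

In both cases $\lambda$ is at least a constant times the minimum in $\Psi_n$. □

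#### A.3.3 Proof of Corollary 1

Let $\gamma=s'/(s'+d)$, so that $\Psi_n(s',\gamma)\asymp n^{-\gamma}$. The difference $2s/(4s+d)-s/(s+d)$ has the sign of $d-2s$.

If $s<d/2$, then $n^{-\gamma}+\Psi_n(s,\gamma)\asymp n^{-s/(s+d)}$. Theorem 5(i) supplies the required learner.

If $s\ge d/2$, consider a learner that is minimax on $\mathcal P_{s'}^+$. It has $\mathcal E(\hat\mu;P_0)=O(n^{-\gamma})$. Both $n^{-(1-\gamma)s/d}=n^{-s/(s'+d)}$ and $(\sqrt{\log n}/n)^{2s/(4s+d)}$ are of larger order than $n^{-s/(s+d)}$. By Theorem 5(ii), the learner is not minimax on $\mathcal P_s^+$. □

#### A.3.4 Proof of Proposition 4.1

*Upper bounds.* Let $\mathcal V$ be spanned by the coordinates of the candidates. Theorem 1 with $\tilde\eta=0$ gives $\mathcal S_n(N)\lesssim N/n$.

Alternatively, let $\hat\eta$ be the candidate with the smallest empirical squared error. For a candidate $f$, the variable $Z_i=|V_i-f(X_i)|^2-|V_i-\eta(X_i)|^2$ satisfies
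$$|Z_i|\le2,\qquad \mathbb EZ_i=\|f-\eta\|^2,\qquad \mathbb EZ_i^2\le8\|f-\eta\|^2.$$
Bernstein's inequality and a union bound give $\Pr(\|\hat\eta-\eta\|^2>t)\le Ne^{-cnt}$. So $\mathbb E\|\hat\eta-\eta\|^2\lesssim\log N/n$. By Lemma 2.1, the score $M(x,\hat\eta(x))$ has excess error $O(\log N/n+\omega\sqrt{\log N/n})$.

*Lower bounds.* Let $p=\lfloor(N-1)/2\rfloor$, which is at least $N/4$. Let $\varphi_1,\dots,\varphi_p$ be orthonormal functions on $[0,1]^d$ with values $\pm1$, such as Rademacher functions. In the notation of Appendix B.1, use the list given by $P_0$ and the distributions $P_{\pm\lambda\varphi_j}$.

Let $v$ be a learner's largest excess error over these distributions. Apply Lemma B.2 with $f$ uniform on $\{\pm\lambda\varphi_j\}$. Then $\kappa=1$ and $\Xi=\lambda^2\sinh(nI_0\lambda^2)/p$, so
$$v\ge\frac{2\omega}{B}\Big(\frac{\lambda}{2B}-\sqrt{\frac{v\sinh(nI_0\lambda^2)}{p}}\Big).\tag{14}$$

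If $N\le\sqrt n$, take $\lambda=n^{-1/2}$. For a small constant $c$, either $v\ge cN/n$, or the square root in (14) is at most $\lambda/(4B)$. In the second case $v\gtrsim n^{-1/2}\ge N/n$.

If $n^\beta\le N\le e^n$, take $\lambda^2=c\log N/n$, where $c\le1/(4B^4)$ and $cI_0<1-1/(2\beta)$. Either $v\ge\lambda$, or
$$\frac{v\sinh(nI_0\lambda^2)}{p\lambda^2}\lesssim N^{cI_0-1}\sqrt n\le N^{cI_0-1+1/(2\beta)}\to0.$$
In the second case (14) gives $v\gtrsim\lambda$. □

### A.4 Section 5: connections to existing models

#### A.4.1 Proof of Proposition 5.1

Let $e=\hat\eta-\eta$. The bounds (5) and (6) do not involve $M$. They give
$$v:=\mathbb E\|e\|^2\lesssim n^{-3\alpha/(3\alpha+2)},\qquad \|\mathbb Ee\|_1\lesssim n^{-2\alpha/(3\alpha+2)}.$$
The margin condition implies $\varrho>0$ almost everywhere. At such points,
$$|M(x,\hat\eta)-M(x,\eta)-\nabla M(x,\eta)^\top e|\le\tfrac B2|e|^2+2B|e|\,1\{|e|\ge\varrho\}.$$
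For every $t>0$, we have $|e|\,1\{|e|\ge\varrho\}\le t\,1\{\varrho\le t\}+|e|^2/t$. The integrated mean of the right side is at most $Bt^2+v/t$, whose infimum over $t$ is $O(v^{2/3})$. Hence
$$\|\mathbb E\hat\mu-m\|_1\lesssim\|\mathbb Ee\|_1+v+v^{2/3}.$$
Also $\mathbb E\|\hat\mu-m\|^2\le B^2v$. Lemma 2.1 gives the result. □

## B Auxiliary Lemmas

### B.1 Perturbations that are hard to detect

In this subsection Assumptions 2.1 and 2.2 hold and $\mathcal X=[0,1]^d$. For $f$ with $\|f\|_\infty\le1/(2B^2)$, let $P_f$ have uniform covariates and $\eta=(\pi^\circ,\nu^\circ+f)$. Let $m_f$ be its midpoint, and let $L_f=dP_f^n/dP_0^n$. Put
$$I_0=\frac1{\nu^\circ}+\frac1{\pi^\circ-\nu^\circ}\le2B.$$

Fix a smooth, nonzero function $\psi$ with $0\le\psi\le1$ and support in the open unit cube. For a regular partition into $K$ cubes, let $\psi_j$ be $\psi$ translated and dilated onto the $j$-th cube.

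**Lemma B.1.** *For $f$ and $f'$ as above, the following hold.*

i. *$\mathbb E_0[L_fL_{f'}]=(1+I_0\langle f,f'\rangle)^n$ and $\mathrm{KL}(P_f\|P_0)\le I_0\|f\|^2$.*

ii. *$(f-f')(m_f-m_{f'})\ge(f-f')^2/(2B)$ pointwise.*

iii. *There is a constant $0<c_s\le1/(2B^2)$ with the following property. If $0<\lambda\le c_sK^{-s/d}$ and $\sigma\in\{\pm1\}^K$, then $f_\sigma=\lambda\sum_j\sigma_j\psi_j$ satisfies $P_{f_\sigma}\in\mathcal P_s^+$.*

*Proof.* The likelihood ratio of one observation is
$$1+f(X_i)\Big(\frac{Y_i}{\nu^\circ}-\frac{D_i-Y_i}{\pi^\circ-\nu^\circ}\Big).$$
Under $P_0$, the term in parentheses has conditional mean zero and conditional variance $I_0$. This gives the product formula. The bound on the Kullback–Leibler divergence follows because it is at most the $\chi^2$ divergence.

The Hessian bound gives $\partial_\nu M(x,(\pi^\circ,\nu^\circ+t))\ge1/(2B)$ for $|t|\le1/(2B^2)$, which proves (ii).

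The bumps have disjoint supports, so the $s$-Hölder norm of $f_\sigma$ is $O(\lambda K^{s/d})$. This proves (iii). □

**Lemma B.2.** *Let $f$ be a random function with finitely many possible values and the same law as $-f$. Suppose $\|f\|_\infty\le\lambda\le1/(2B^2)$ and $\|f\|^2=\kappa\lambda^2$. For an independent copy $f'$, put*
$$\Xi=\mathbb E\big[\langle f,f'\rangle\sinh(nI_0\langle f,f'\rangle)\big].$$
*If $\mathcal E(\hat\mu;P_0)\le v<\infty$, then*
$$\max_f\mathcal E(\hat\mu;P_f)\ge\frac{2\omega}{B}\Big(\frac{\kappa\lambda}{2B}-\frac{\sqrt{v\,\Xi}}{\lambda}\Big).$$

*Proof.* Let $b_f$ be the bias of $\hat\mu$ for $m_f$ under $P_f$. It is well defined because $L_f$ is bounded. By Lemma B.1(ii),
$$\lambda\|b_f\|_1\ge-\langle f,b_f\rangle\ge\frac{\kappa\lambda^2}{2B}-\mathbb E_0\big[L_f\langle f,\hat\mu-m_0\rangle\big].$$
Let $U$ be the average of $L_f\,f$ over the law of $f$. The average of the last expectation is $\mathbb E_0\langle U,\hat\mu-m_0\rangle$. Since $\mathbb E_0\|\hat\mu-m_0\|^2\le v$, this is at most $(v\,\mathbb E_0\|U\|^2)^{1/2}$.

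By Lemma B.1(i),
$$\mathbb E_0\|U\|^2=\mathbb E\big[\langle f,f'\rangle(1+I_0\langle f,f'\rangle)^n\big].$$
The variable $\langle f,f'\rangle$ is symmetric, so only the odd terms of the binomial expansion contribute. Their contributions are nonnegative, and $\binom nj\le n^j/j!$. Hence $\mathbb E_0\|U\|^2\le\Xi$.

Some value of $f$ therefore has $\|b_f\|_1\ge\kappa\lambda/(2B)-\sqrt{v\Xi}/\lambda$. Now apply (8). □

### B.2 The test statistic

**Lemma B.3.** *Condition on the covariates of the first fold. Suppose all diagonal entries of $H_J$ are at most $1/4$, and $k_1\ge\log n$. Then $T_{jl}$ is well defined for each $j<l$. With probability at least $1-8n^{-3}$,*
$$\tfrac23e_j^2-\tfrac53e_l^2-C_1u_l^2\le T_{jl}\le\tfrac43e_j^2+C_1u_l^2,$$
*where $C_1$ is universal and $e_j$ is the empirical distance from $\eta$ to $\mathcal V_j$.*

*Proof.* Let $h_i=(H_l)_{ii}\le1/4$, and let $G$ be the symmetric matrix with entries $R_{ii'}^2$. Since $R$ is a projector,
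$$G_{ii}-\sum_{i'\ne i}G_{ii'}=(1-h_i)(1-2h_i)\ge\tfrac38.$$
By diagonal dominance, $G$ is invertible, and $G^{-1}$ has norm at most $8/3$ on both $\ell_2$ and $\ell_\infty$.

We have $0\le Q_{ii}\le1/4$ and $\sum_iQ_{ii}\le k_l$. Hence $\max_i|z_i|\le2/3$ and $|z|^2\le2k_l$. Because $QR=0$, the matrix $\Phi=\Phi_{jl}$ satisfies $\|\Phi\|_{\rm op}\le1$ and $\|\Phi\|_F^2\le3k_l$. Its diagonal is zero by the definition of $z$.

Write either $\mathbf D$ or $\mathbf Y$ as $y+\epsilon$, where $y$ is its conditional mean. The entries of $\epsilon$ are independent, centered and bounded by one. We bound the three terms of $(y+\epsilon)^\top\Phi(y+\epsilon)$. First,
$$\big|y^\top\Phi y-|Qy|^2\big|\le\tfrac23|Ry|^2.$$

Second, $|\Phi y|^2\le|Qy|^2+|Ry|^2$. By Hoeffding's inequality, with probability at least $1-2n^{-3}$,
$$2|\epsilon^\top\Phi y|\le C|\Phi y|\sqrt{\log n}\le\tfrac13\big(|Qy|^2+|Ry|^2\big)+C'\log n.$$

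Third, $\epsilon^\top\Phi\epsilon$ has mean zero. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a universal $c>0$,
$$\Pr\big(|\epsilon^\top\Phi\epsilon|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\Phi\|_F^2},\frac{t}{\|\Phi\|_{\rm op}}\Big\}\Big).$$
Since $\log n\le k_l$, this term is at most $C''\sqrt{k_l\log n}$ in absolute value with probability at least $1-2n^{-3}$.

Summed over the two coordinates, $|Qy|^2$ equals $n(e_j^2-e_l^2)$ and $|Ry|^2$ equals $ne_l^2$. Adding the three bounds and dividing by $n$ proves the claim. □
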